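# Convex Recovery from Scrambled Hadamard Measurements without Logarithmic Factors, with Applications to Total Variation Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large compressive imaging problems often replace a Gaussian matrix by a few random rows of a Walsh–Hadamard matrix with randomly permuted columns. We prove that, for exact recovery of a fixed signal from noiseless data, this replacement costs at most a constant factor in the number of measurements, whatever the convex regularizer and however small the sampling ratio. Specifically, if the constant row and $m$ random rows are measured, the null space meets a fixed closed convex cone of statistical dimension $\delta$ nontrivially with probability at most $K(\delta/m)^{1/400}$. The constant $K$ is large, but independent of the cone and of the ambient dimension $n$. The result holds for every bounded orthogonal transform of even order with a constant row, and it applies in particular to total variation minimization. For $\ell_1$ minimization with Hadamard rows we also attain the Gaussian constant: $(2+\epsilon)s\ln(n/s)$ rows suffice for a fixed $s$-sparse vector when $s\to\infty$ and $s/n\to0$.

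## 1 Introduction

### 1.1 A Class of Convex Recovery Problems

We study the recovery of a vector $x^*\in\mathbb R^n$ by a program of the form

$$\min_x f(x),\quad\text{s.t. } Ax=Ax^*, \tag{1}$$

where $f$ is convex and finite at $x^*$. Let $\mathcal D(f,x^*)$ be the closed cone generated by $\{x-x^*: f(x)\le f(x^*)\}$. If this descent cone meets $\ker A$ only at the origin, then $x^*$ is the unique solution of (1).

The size of a closed convex cone $C$ is measured by its *statistical dimension*

$$\delta(C)=\mathbb E\|\Pi_Cg\|^2,$$

where $\Pi_C$ is the projection onto $C$ and $g$ is a standard Gaussian vector. For a Gaussian matrix $A$, program (1) passes from failure to success at about $\delta(\mathcal D(f,x^*))$ rows [2, 6, 13].

Gaussian matrices are too expensive to store and apply at the size of an image. A common substitute scrambles the pixels, applies a fast transform, and keeps a random subset of the outputs. Its rows are

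$$\phi_\omega^TP,\qquad \omega\in\{0\}\cup\Omega, \tag{2}$$

where $\phi_0=\mathbf 1,\phi_1,\dots,\phi_{n-1}$ are the rows of the transform, $P$ is a random permutation matrix, and $\Omega$ is a random set of $m$ nonzero indices. We ask whether $m=O(\delta)$ rows are still enough, for every cone and in particular when $\delta\ll n$.

### 1.2 An Example: Total Variation Minimization

Li, Yin, Jiang and Zhang [18] developed the solver TVAL3 for (1) with

$$f(x)=\mathrm{TV}(x)=\sum_i\|D_ix\|_p,\qquad p\in\{1,2\},$$

where $D_ix$ is the discrete gradient at pixel $i$. Their method accesses $A$ only through products with vectors, so it benefits directly from a fast transform. They use an orthogonalized Gaussian matrix for a $64\times64$ image, and a column-permuted partial Walsh–Hadamard matrix for a $256\times256$ image.

Their paper concerns computation and does not ask how many additional measurements the second choice requires. The question is most relevant at small sampling ratios. A piecewise constant image whose edges have length $O(\sqrt n)$ has $\delta=O(\sqrt n\log^2n)$; see Section 4.1. A theorem that locates the threshold only up to $o(n)$ rows does not determine its order for such an image.

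### 1.3 A Brief Overview of Related Works

For matrices with independent subgaussian entries, $O(\delta)$ rows suffice by the small-ball method [19, 27]. Oymak and Tropp [22] showed that the transition agrees with the Gaussian one up to $o(n)$.

For fast transforms, the general bounds carry logarithmic factors. Oymak, Recht and Soltanolkotabi [21] proved that a subsampled transform with random column signs is nearly isometric on an arbitrary set. For a cone, their bound is $O(\delta\log^4n)$ rows. Some logarithmic loss is unavoidable in that model, even for subspaces [26].

More is known for particular regularizers. A fixed $s$-sparse vector is recovered from $O(s\log n)$ rows [4, 5], and Do, Gan, Nguyen and Tran [8] analyzed scrambled transforms for signals that are sparse in a basis. Needell and Ward [20] obtained total variation guarantees from restricted isometries. Poon [24] obtained them for Fourier sampling, using the fact that the Fourier transform diagonalizes the gradient.

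Recent work has removed the logarithms when $m$ is proportional to $n$. Dudeja, Sen and Lu [10] proved universality for least squares with separable regularizers, and Gorini, Jones, Kunisky and Pesenti [12] did so for entrywise first-order methods. For basis pursuit with subsampled transforms, [7] proves recovery at linear sparsity on random supports, and [28] establishes the Gaussian threshold observed by Donoho and Tanner [9]. To our knowledge, no bound of order $\delta$ was available for (2) that covers all convex cones at all sampling ratios.

Our proof borrows several ideas. Correcting a residual with fresh batches of rows is the golfing scheme of Gross [14], and the first half of each of our rounds is a small-ball estimate. Isolating the linear part of a Gaussian functional with the Ornstein–Uhlenbeck semigroup is familiar from the theory of $K$-convexity [23]. Comparing sampling with and without replacement goes back to Hoeffding [15].

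### 1.4 Contributions

We prove that $O(\delta)$ rows of the form (2) suffice, with any prescribed probability, for every fixed closed convex cone (Theorem 1). For each fixed image and noiseless data, total variation minimization with scrambled Hadamard rows, the constant row included, therefore needs at most a constant multiple of the Gaussian threshold.

The main tool is a scheme that eliminates a cone of small complexity using batches of geometrically decreasing size. It can also finish a recovery begun by other means. In this way we obtain the leading constant $2$ for sparse vectors of sublinear sparsity (Theorem 2).

## 2 Construction of an Elimination Scheme

This section describes the procedure behind the proof. It is a device for analysis, and reconstruction is still done by solving (1).

### 2.1 Measuring a Cone with Random Rows

Let $\|\cdot\|$ be the Euclidean norm and $\mathbb B$ its unit ball. The rows $\phi_\omega$ are orthogonal, with $\|\phi_\omega\|^2=n$. We write

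$$\hat x(\omega)=\langle\phi_\omega,x\rangle,\qquad \|\hat x\|_{L^q}=\Big(\frac1n\sum_\omega|\hat x(\omega)|^q\Big)^{1/q},$$

so that $\langle x,y\rangle=\frac1n\sum_\omega\hat x(\omega)\hat y(\omega)$.

A *batch* of size $l$ consists of independent indices $\omega_1,\dots,\omega_l$, uniform on $\{0,\dots,n-1\}$. To *cut* a cone by the batch is to intersect it with $\{x:\hat x(\omega_k)=0\text{ for all }k\}$. For a closed convex cone $Q$, define

$$\rho_l(Q)=\mathbb E\sup_{x\in Q\cap\mathbb B}\langle x,\zeta_l\rangle=\mathbb E\|\Pi_Q\zeta_l\|,\qquad \zeta_l=\frac1l\sum_{k=1}^l\varepsilon_k\phi_{\omega_k}. \tag{3}$$

Here the $\varepsilon_k$ are independent random signs. The expectation is over $\zeta_l$ alone, which is independent of everything else. By Jensen's inequality, $l\rho_l(Q)$ is nondecreasing in $l$.

### 2.2 The Scheme

**Procedure 1.** *Start from a cone $Q_0$, a batch size $l_0$ and a level $\eta_0\in(0,1)$. Set $j=0$.*

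**While** $l_j\ge\eta_j^{-1/5}$ **Do**

1. *Cut $Q_j$ by a fresh batch of size $l_j$, giving $Q_j'$.*
2. *Cut $Q_j'$ by another fresh batch of size $l_j$, giving $Q_{j+1}$.*
3. *Set $l_{j+1}=\lceil l_j/2\rceil$ and $\eta_{j+1}=\eta_j^{1.02}$, and increase $j$.*

**End Do**

**Remark 1.** In every executed round $l_j\ge2$, so $l_{j+1}\le\frac23l_j$. The procedure therefore uses at most $6l_0$ indices.

**Remark 2.** We will show that $\rho_{l_j}(Q_j)\le\eta_j$ persists with high probability. After Step 1, every remaining vector has its spectrum concentrated on a small fraction of the frequencies. Step 2 corrects a residual. The part of the residual with bounded spectrum is controlled by $\rho_{l_j}(Q_j)$ itself, and the spectral peaks are controlled by the permutation. The resulting decay is superlinear, which is what allows the batches to shrink.

## 3 Recovery Results

### 3.1 Assumptions and Main Result

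**Assumption 1** (Transform). *The order $n$ is even. The vectors $\phi_0,\dots,\phi_{n-1}\in\mathbb R^n$ are orthogonal, with $\|\phi_\omega\|^2=n$, $\|\phi_\omega\|_\infty\le\kappa$ and $\phi_0=\mathbf 1$.*

Normalized Hadamard matrices satisfy this with $\kappa=1$. The cosine (DCT-II) and Hartley transforms satisfy it with $\kappa=\sqrt2$. A complex Fourier coefficient determines the corresponding Hartley coefficient, so Fourier measurements are covered as well.

**Assumption 2** (Sampling). *The matrix $A$ has the rows (2), where $P$ is a uniformly random permutation matrix and $\Omega$ is an independent, uniformly random subset of $\{1,\dots,n-1\}$ of size $m\ge1$.*

Throughout, $K$ denotes a constant that depends only on $\kappa$ and may change from line to line.

**Theorem 1.** *Under Assumptions 1–2, every fixed closed convex cone $\mathcal D\subset\mathbb R^n$ satisfies*

$$\Pr\big(\mathcal D\cap\ker A\ne\{0\}\big)\le K\Big(\frac{\delta(\mathcal D)}m\Big)^{1/400}.$$

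**Corollary 1.** *For each $q\in(0,1)$ there is a constant $K_q$, depending only on $q$ and $\kappa$, with the following property. Under Assumptions 1–2, for fixed $f$ and $x^*$, if $m\ge K_q\,\delta(\mathcal D(f,x^*))$, then $x^*$ is the unique solution of (1) with probability at least $1-q$.*

The theorem follows from an analysis of Procedure 1, which we state separately for use in Section 4.

**Proposition 1.** *Under Assumption 1, let $C\subset\mathbf 1^\perp$ be a fixed closed convex cone, and let $\eta\in(0,1]$ and $l\ge1$ satisfy*

$$\delta(C)\le\min\{(n-1)/4,\ \eta^{-1/50}l\}.$$

*Let $P$ be a uniformly random permutation matrix, and let $Q$ be a random closed convex subcone of $PC$, with arbitrary dependence on $P$. Let $Q^+$ be obtained by cutting $Q$ by a batch of size $6l$ that is independent of $(P,Q)$. Then*

$$\Pr\big(\rho_l(Q)\le\eta\ \text{ and }\ Q^+\ne\{0\}\big)\le K\eta^{1/100}.$$

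Both proofs are in the appendix. We have not optimized the exponents, and the constants they produce are far too large for numerical use.

### 3.2 The Role of the Assumptions

The order $m\asymp\delta$ cannot be improved in general, as linear subspaces show.

The permutation cannot be dropped. For the Walsh–Hadamard transform, take the vectors supported on a subgroup of size $d=\sqrt n$. The rows fall into $d$ classes according to their restrictions to the subgroup, and every class must be sampled. This requires order $d\log d$ rows, although $\delta=d$. Random column signs do not help [5, 26].

Convexity cannot be dropped either. The $\sqrt n$-sparse vectors form a permutation-invariant cone with squared Gaussian width of order $\sqrt n\log n$. Yet order $\sqrt n\log^2n$ random Walsh rows are needed to exclude them from the null space [3]. The constant row changes the sparsity in this example by at most a factor of two, since one can subtract a translate from any null vector.

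## 4 Applications in Image and Signal Reconstruction

### 4.1 Total Variation and Low Rank

Corollary 1 applies to each image with its own statistical dimension. Known estimates of that dimension give explicit bounds.

**Corollary 2.** *Under Assumptions 1–2, each of the following conditions ensures that a fixed $x^*$ is the unique solution of (1) with probability at least $1-q$.*

*(a) $f=\mathrm{TV}$ on a periodic square grid, $D_ix^*\ne0$ at no more than $k$ pixels, and $m\ge K_q\,k\log^2n$.*

*(b) $f$ is the nuclear norm, $x^*$ is an $n_1\times n_2$ matrix of rank $r$, and $m\ge K_q\,r(n_1+n_2)$.*

*Proof.* For (b), $\delta=O(r(n_1+n_2))$ by [6].

For (a), since $A$ contains the constant row, we may apply Theorem 1 to $C=\mathcal D(\mathrm{TV},x^*)\cap\mathbf 1^\perp$. Every $x\in C$ satisfies

$$\mathrm{TV}(x)\le2\sum_{i:\,D_ix^*\ne0}\|D_ix\|_p\le K\sqrt k\,\|x\|.$$

Also $\langle x,g\rangle=\langle Dx,u\rangle$ with $u=D(D^TD)^+g$. As in [16], each entry of $u$ has variance at most $\frac1n\operatorname{tr}(D^TD)^+\le K\log n$. Hence $\delta(C)\le Kk\,\mathbb E\|u\|_\infty^2\le Kk\log^2n$. □

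### 4.2 Sparse Vectors: the Gaussian Constant

For Gaussian matrices, $2s\ln(n/s)$ rows suffice to leading order for an $s$-sparse vector with $s=o(n)$ [6]. Scrambled Hadamard rows achieve the same bound.

**Theorem 2.** *Let Assumptions 1–2 hold with $\kappa=1$, and fix $\epsilon>0$. Consider fixed vectors $x^*$ with $s$ nonzero entries, where $s\to\infty$ and $s/n\to0$. If*

$$m\ge(2+\epsilon)\,s\ln(n/s),$$

*then with probability tending to one, $x^*$ is the unique solution of (1) with $f=\|\cdot\|_1$.*

*Proof.* Put $\lambda=\ln(n/s)$, $m_0=\lceil(2+\epsilon/2)s\lambda\rceil$ and $l=\lfloor\epsilon s\lambda/13\rfloor$. Eventually $m_0+6l\le m$. As in the proof of Theorem 1, we may assume that $\{0\}\cup\Omega$ contains independent batches of sizes $m_0$ and $6l$.

Let $C=\mathcal D(\|\cdot\|_1,x^*)\cap\mathbf 1^\perp$, and let $Q$ be $PC$ cut by the first batch. By [6], $\delta(C)=O(s\lambda)$, which is both $O(l)$ and $o(n)$. By Proposition 1, it suffices to show that $\rho_l(Q)=O(\lambda^{-1/4})$ with probability tending to one.

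Let $\sigma=\operatorname{sign}(Px^*)$, with support $S$. For $\omega\ne0$, Lemma 1(a) of the appendix gives $\mathbb E|\hat\sigma(\omega)|^3\le Ks^{3/2}$. Also $|\hat\sigma(0)|\le s$. Hence $\mathbb E\|\hat\sigma\|_{L^3}^3\le Ks^{3/2}+s^3/n=o(s^2)$. We may therefore condition on a permutation for which $\|\hat\sigma\|_{L^3}^3\le\xi s^2$, where $\xi\to0$ is deterministic.

Choose $\beta\in(0,1)$ with $\beta^2(1+\epsilon/4)>1$, and use the first batch to form

$$v=\frac1{m_0}\sum_{k=1}^{m_0}\hat\sigma(\omega_k)\phi_{\omega_k}.$$

Then $\mathbb Ev=\sigma$, and each $v_i$ has variance at most $s/m_0\le1/(2\lambda)$.

For $i\notin S$, the variable $Y=\hat\sigma(\omega)\phi_\omega(i)$ satisfies $\mathbb EY=0$, $\mathbb EY^2=s$, $\mathbb E|Y|^3\le\xi s^2$ and $|Y|\le s$. Since $e^t\le1+t+t^2/2+|t|^3$ on $[-1,1]$,

$$\mathbb Ee^{\pm\beta Y/s}\le\exp\big((\beta^2/2+\xi)/s\big).$$

With $b=\beta m_0/s$ and the inequality $t_+^2\le b^{-2}e^{bt}$, we obtain eventually

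$$\mathbb E(|v_i|-\beta)_+^2\le2b^{-2}\exp\Big(-\frac{m_0}s\big(\beta^2/2-\xi\big)\Big)\le2b^{-2}\,\frac sn.$$

Set $u_i=|v_i-\sigma_i|$ on $S$ and $u_i=(|v_i|-\beta)_+$ off $S$. Then $\mathbb E\|u\|^2=O(s/\lambda)$, so $\|u\|\le\sqrt s\,\lambda^{-1/4}$ with probability tending to one.

Every $x\in Q\cap\mathbb B$ is a descent direction orthogonal to $v$. Therefore

$$\|x_{S^c}\|_1\le-\langle\sigma,x\rangle=\langle v-\sigma,x\rangle\le\beta\|x_{S^c}\|_1+\|u\|.$$

Each entry of $\zeta_l$ is an average of $l$ independent signs. With $\tau=\sqrt{2\lambda/l}$, the same exponential estimate gives $\mathbb E(|\zeta_l(i)|-\tau)_+^2\le s/(nl\lambda)$. Splitting $\zeta_l$ at the level $\tau$ off $S$ yields

$$\rho_l(Q)\le\sqrt{\frac sl}+\frac{\tau\|u\|}{1-\beta}+\sqrt{\frac s{l\lambda}}=O(\lambda^{-1/4}).\qquad\square$$

## 5 Conclusions

One random permutation followed by one subsampled fast transform recovers a fixed signal, under any convex regularizer, from a constant multiple of the Gaussian threshold. This holds at every sampling ratio, and it supports the use of scrambled Hadamard matrices in total variation imaging.

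Our results are sufficient conditions for exact recovery from noiseless data. We do not prove stability under noise, nor a converse to Theorem 2. We also leave open whether $(1+o(1))\delta$ rows suffice for every convex cone when $1\ll\delta\ll n$. By Proposition 1, it would be enough to show that this many rows make $\rho_l$ tend to zero, for $l$ an arbitrarily small fixed multiple of $\delta$.

## Appendix: Proof of Theorem 1

Fix a nonzero closed convex cone $C\subset\mathbf 1^\perp$ with $\delta:=\delta(C)\le(n-1)/4$. Since $C$ contains a ray, $\delta\ge1/2$. For a set $S$ and a vector $z$, define

$$h_S(z)=\sup_{u\in S}\langle u,z\rangle,\qquad w(S)=\mathbb Eh_S(g),\qquad |z|_\psi=\inf\Big\{t>0:\frac1n\sum_ie^{z_i^2/t^2}\le2\Big\}.$$

Let $\Sigma_r$ be the set of $c\in\mathbb R^l$ with $\|c\|\le1$ and at most $r$ nonzero entries. For a random variable $X$, write $\|X\|_{(q)}=(\mathbb E|X|^q)^{1/q}$.

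We use symmetrization, the Rademacher contraction principle, Gaussian concentration and standard subgaussian estimates [11, 17]. We also use Talagrand's inequality [25] (see [1] for the permutation form). It states that if $F$ is convex and $L$-Lipschitz, and $X$ is either a vector of independent random signs or a uniformly permuted fixed sign vector, then

$$\Pr\big(|F(X)-\operatorname{med}F(X)|>t\big)\le4e^{-t^2/(KL^2)}. \tag{4}$$

The proof uses five lemmas. The first compares a permuted vector with a Gaussian one.

**Lemma 1.** *Let $0\in S\subset\mathbb B\cap\mathbf 1^\perp$.*

*(a) For each fixed $z$, we have $h_S(P^Tz)\le K|z|_\psi\,(w(S)+Y)$, where $Y\ge0$ and $\mathbb Ee^{Y^2/4}\le2$.*

*(b) Fix $\omega_1,\dots,\omega_l$ and put $z_c=\sum_k\varepsilon_kc_k\phi_{\omega_k}$. Then $\mathbb E_\varepsilon|z_c|_\psi\le K\|c\|$, and for $1\le r\le l$,*

$$\Big\|\sup_{c\in\Sigma_r}\mathbb E_\varepsilon h_S(P^Tz_c)\Big\|_{(4)}\le K\Big(w(S)+\sqrt{r\log(el/r)}\Big).$$

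*Proof.* (a) Subtracting its mean from $z$ leaves $h_S(P^Tz)$ unchanged and at most doubles $|z|_\psi$. So assume $z\perp\mathbf 1$ and $|z|_\psi=1$.

Let $I_1,\dots,I_n$ be independent and uniform on $\{1,\dots,n\}$. For each value $i$ that occurs, choose uniformly one $j$ with $I_j=i$ and set $\pi(j)=i$. Complete $\pi$ to a permutation uniformly at random. By symmetry, $\pi$ is uniform. Given $\pi$, the index $I_j$ equals $\pi(j)$ with probability $a=1-(1-1/n)^n$, and is otherwise uniform on the remaining values. Thus

$$\mathbb E[z_{I_j}\mid\pi]=\Big(a-\frac{1-a}{n-1}\Big)z_{\pi(j)},$$

and the coefficient is at least $1/4$. By Jensen's inequality, for every increasing convex $F$,

$$\mathbb EF(h_S(P^Tz))\le\mathbb EF(4h_S(Z)),\qquad Z=(z_{I_1},\dots,z_{I_n}).$$

The entries of $Z$ are independent, centered and subgaussian. Each is dominated in convex order by $Kg_j$. To see this, symmetrize it and multiply by an independent Bernoulli variable of small constant mean, divided by that mean. Both operations increase the convex order. The result is symmetric, with modulus stochastically below $K|g_j|$.

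Hence $\mathbb EF(h_S(P^Tz))\le\mathbb EF(Kh_S(g))$. Take $F(t)=\exp\big((t/K-w(S))_+^2/4\big)$ and apply Gaussian concentration.

(b) For $\|c\|\le1$, the average $V=\frac1n\sum_i\exp(z_c(i)^2/4\kappa^2)$ has $\mathbb E_\varepsilon V\le\sqrt2$. Jensen's inequality gives $|z_c|_\psi^2\le4\kappa^2\max(1,\log_2V)\le4\kappa^2V$, which proves the first claim.

By (a) and the triangle inequality for the subgaussian norm,

$$\mathbb E_\varepsilon h_S(P^Tz_c)\le Kw(S)+Y_c,$$

where $Y_c$ is a function of $P$ with subgaussian norm at most $K$. The left side is a seminorm in $c$. Its supremum over $\Sigma_r$ is therefore at most twice its maximum over a union of $\frac12$-nets, one for each support. This union has at most $(5el/r)^r$ points, and the subgaussian maximal inequality completes the proof. □

The second lemma shows that one vector and one matrix account for most of the width of $C$. Define

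$$\bar x=\mathbb E\,\Pi_Cg,\qquad J=\mathbb E\big[(\Pi_Cg)g^T\big].$$

The map $\Pi_C$ is the 1-Lipschitz gradient of the convex function $\frac12\|\Pi_C(\cdot)\|^2$, and $J$ is its mean Jacobian. Consequently

$$\|\bar x\|^2\le\delta,\qquad J=J^T,\qquad0\preceq J\preceq I,\qquad\operatorname{tr}J=\delta,\qquad J\mathbf 1=0.$$

**Lemma 2.** *For $\theta\in(0,1]$, the set*

$$S_\theta=\big\{(I-J)x:\ x\in C\cap\mathbb B,\ \langle x,\bar x\rangle\le\theta^2\sqrt\delta\big\}\subset\mathbb B\cap\mathbf 1^\perp$$

*satisfies $w(S_\theta)\le2\theta\sqrt\delta$.*

*Proof.* Let $g'$ be an independent copy of $g$. Averaging a function of $\theta g+\sqrt{1-\theta^2}\,g'$ over $g'$ multiplies its Hermite component of degree $k$ by $\theta^k$. Hence

$$\mathbb E_{g'}\Pi_C\big(\theta g+\sqrt{1-\theta^2}\,g'\big)=\bar x+\theta Jg+R(g),\qquad\mathbb E\|R(g)\|^2\le\theta^4\delta.$$

For $x\in C$ and any $u$, we have $\langle x,u\rangle\le\langle x,\Pi_Cu\rangle$. Apply this with $u=\theta g+\sqrt{1-\theta^2}\,g'$ and average over $g'$. For $x\in C\cap\mathbb B$ we get

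$$\theta\langle(I-J)x,g\rangle\le\langle x,\bar x\rangle+\|R(g)\|.$$

Taking the supremum over the admissible $x$ and then the expectation proves the lemma. □

Next we show that $PJP^T$ maps a row to a fixed multiple of itself, plus a vector with a nearly flat spectrum. For $\gamma\in(0,1]$, define the norm

$$N_\gamma(u)=\min\big\{\|u'\|+\gamma\|\widehat{u''}\|_{L^4}:\ u=u'+u''\big\}.$$

By Hölder's inequality,

$$\langle x,u\rangle\le N_\gamma(u)\quad\text{whenever }\|x\|\le1\text{ and }\|\hat x\|_{L^{4/3}}\le\gamma. \tag{5}$$

Applying Khintchine's inequality to the two parts of each $u_k$ gives

$$\mathbb E_\varepsilon N_\gamma\Big(\sum_k\varepsilon_kc_ku_k\Big)\le K\|c\|\max_kN_\gamma(u_k). \tag{6}$$

**Lemma 3.** *There is $\alpha\in[0,\frac12]$, depending only on $C$, such that every fixed $\phi\in[-1,1]^n\cap\mathbf 1^\perp$ satisfies*

$$\mathbb E\Big(N_\gamma(PJP^T\phi-\alpha\phi)-K\gamma\sqrt\delta\Big)_+^8\le K\delta.$$

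*Proof.* The left side is convex in $\phi$. Since $n$ is even, the vertices of $[-1,1]^n\cap\mathbf 1^\perp$ are the balanced sign vectors, so we may assume that $\phi$ is one of them. Then $\sigma=P^T\phi$ is a uniformly random balanced sign vector.

Put $\alpha_\sigma=\sigma^TJ\sigma/n$, and let $\alpha$ be its median. Since $\mathbb E\alpha_\sigma=\delta/(n-1)\le1/4$, we have $\alpha\le1/2$. Moreover,

$$\|(\alpha_\sigma-\alpha)\phi\|\le2\,\big|\,\|J^{1/2}\sigma\|-\sqrt{n\alpha}\,\big|,$$

whose eighth moment is at most $K$ by (4). It remains to estimate $N_\gamma(u-\alpha_\sigma\phi)$, where $v=J\sigma$ and $u=Pv$.

Condition on $\sigma$. The entries of $u$ are then uniformly permuted within each of the two halves $\{i:\phi(i)=\pm1\}$. Their means on these halves are $\pm\alpha_\sigma$, because $\langle u,\mathbf 1\rangle=0$ and $\langle u,\phi\rangle=n\alpha_\sigma$.

Choose independently a uniformly random maximal matching within each half, with pairs $(i_p,i_p')$, and set

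$$\Delta=\sum_pd_p\,(e_{i_p}-e_{i_p'}),\qquad d_p=u_{i_p}-u_{i_p'}.$$

The average of $\Delta$ over the matchings is $b\,(u-\alpha_\sigma\phi)$, where $b=n/(n-2)$ if $n/2$ is even and $b=1$ otherwise. By Jensen's inequality, it suffices to estimate $N_\gamma(\Delta)$.

Swapping the entries of $u$ within pairs preserves its conditional law. We may therefore multiply the $d_p$ by independent signs $\varepsilon_p$. Each coefficient $\hat\Delta(\omega)$ is then a Rademacher sum of variance at most $8\kappa^2\|v\|^2$, so $\mathbb E_\varepsilon N_\gamma(\Delta)\le K\gamma\|v\|$. As a function of the signs, $N_\gamma(\Delta)$ is convex and $3\|v\|_\infty$-Lipschitz. By (4),

$$\mathbb E\big(N_\gamma(\Delta)-K\gamma\|v\|\big)_+^8\le K\,\mathbb E\|v\|_\infty^8.$$

Let $J_i$ be the rows of $J$. Lemma 1(a), applied to $\{0,\pm J_i/\|J_i\|\}$ for each nonzero row, gives

$$\mathbb E\|v\|_\infty^8\le\sum_i\mathbb Ev_i^8\le K\sum_i\|J_i\|^8\le K\operatorname{tr}J^2\le K\delta.$$

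Applied to $S=J\mathbb B$, it gives $\mathbb E(\|v\|-K\sqrt\delta)_+^8\le K$. Since $\delta\ge1/2$, these estimates combine to prove the lemma. □

The next lemma controls spectral peaks. Its uniformity in $c$ is essential, because the coefficients that arise later depend on $P$.

**Lemma 4.** *For $\gamma\in(0,1]$ and $1\le r\le l$, let*

$$T=\{x\in PC\cap\mathbb B:\|\hat x\|_{L^{4/3}}\le\gamma\},\qquad U=\sup_{c\in\Sigma_r}\mathbb E_\varepsilon\sup_{x\in T}\sum_{k=1}^l\varepsilon_kc_k\hat x(\omega_k).$$

*There is an event $\mathcal G$, determined by $P$, with $\Pr(\mathcal G^c)\le K\gamma^2$, such that for all fixed $\omega_1,\dots,\omega_l$,*

$$\|U1_{\mathcal G}\|_{(4)}\le K\Big(\gamma^{1/4}\sqrt\delta+\sqrt{r\log(el/r)}+(l\delta)^{1/8}\Big).$$

*Proof.* Let $\mathcal G=\{\|\widehat{P\bar x}\|_{L^4}\le\gamma^{-1/2}\sqrt\delta\}$. Lemma 1(a) gives $\mathbb E\langle\bar x,P^T\phi_\omega\rangle^4\le K\delta^2$ for each $\omega$, so $\Pr(\mathcal G^c)\le K\gamma^2$.

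On $\mathcal G$, every $x\in T$ has $\langle x,P\bar x\rangle\le\gamma^{1/2}\sqrt\delta$. Thus $(I-J)P^Tx\in S_\theta$ with $\theta=\gamma^{1/4}$.

Terms with $\omega_k=0$ contribute nothing to $U$, so we discard them. For $x\in T$ and $z_c$ as in Lemma 1, inequality (5) gives, on $\mathcal G$,

$$\begin{aligned}(1-\alpha)\langle x,z_c\rangle&=\langle(I-J)P^Tx,P^Tz_c\rangle+\langle x,(PJP^T-\alpha I)z_c\rangle\\&\le h_{S_\theta}(P^Tz_c)+N_\gamma\big((PJP^T-\alpha I)z_c\big).\end{aligned}$$

By (6) and $\alpha\le1/2$,

$$U1_{\mathcal G}\le2\sup_{c\in\Sigma_r}\mathbb E_\varepsilon h_{S_\theta}(P^Tz_c)+K\max_kN_\gamma\big((PJP^T-\alpha I)\phi_{\omega_k}\big).$$

Lemmas 1(b) and 2 bound the first term. For the second, apply Lemma 3 to each $\phi_{\omega_k}/\kappa$, and bound the maximum of the eighth powers of the excesses by their sum. This gives $K\gamma\sqrt\delta+K(l\delta)^{1/8}$. □

We can now analyze one round of Procedure 1.

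**Lemma 5.** *Let $\eta\in(0,1]$, $\delta\le\eta^{-1/50}l$ and $l\ge\eta^{-1/5}$. Let $Q$ be a random closed convex subcone of $PC$. Cut it successively by two batches of size $l$, independent of each other and of $(P,Q)$, to obtain $Q'$ and $Q''$. Then*

$$\Pr\Big(\rho_l(Q)\le\eta\ \text{ and }\ \rho_l(Q'')>\tfrac12\eta^{1.02}\Big)\le K\eta^{1/100}.$$

*Proof.* Take $\gamma=\eta^{1/4}$ and $r=\lceil\eta l\rceil$, and form $U$ with the second batch. Since $r/l\le2\eta^{1/5}$, the three terms in Lemma 4, divided by $\sqrt l$, are at most constant multiples of

$$\eta^{1/16-1/100},\qquad\eta^{1/20},\qquad\eta^{1/20-1/400}.$$

Hence $\|U1_{\mathcal G}\|_{(4)}\le K\eta^{1/25}\sqrt l$. By Markov's inequality, outside an event of probability $K\eta^{1/25}$,

$$\mathbb E[U^4\mid P]^{1/4}\le\eta^{3/100}\sqrt l. \tag{7}$$

Condition on a pair $(P,Q)$ that satisfies (7) and $\rho_l(Q)\le\eta$.

For the first batch, symmetrization and contraction give

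$$\mathbb E\sup_{x\in Q\cap\mathbb B}\Big(\|\hat x\|_{L^1}-\frac1l\sum_k|\hat x(\omega_k)|\Big)\le2\rho_l(Q)\le2\eta.$$

The supremum is nonnegative, and the sum vanishes on $Q'$. So with probability at least $1-2\sqrt\eta$, every $x\in Q'\cap\mathbb B$ has $\|\hat x\|_{L^1}\le\sqrt\eta$. Since $\|\hat x\|_{L^{4/3}}^2\le\|\hat x\|_{L^1}\|x\|$, this implies $Q'\cap\mathbb B\subset T$. Condition on such a first batch.

Now let $\omega_1,\dots,\omega_l$ denote the second batch, and fix a vector $y$. For $x\in Q''$,

$$\langle x,y\rangle=\frac1n\sum_\omega\hat x(\omega)\hat y(\omega)-\frac1l\sum_k\hat x(\omega_k)\hat y(\omega_k).$$

Take the supremum of the right side over $Q'\cap\mathbb B$ and symmetrize. With $c_k=\hat y(\omega_k)$, this gives

$$\mathbb E\sup_{x\in Q''\cap\mathbb B}\langle x,y\rangle\le\frac2l\,\mathbb E\sup_{x\in Q'\cap\mathbb B}\sum_k\varepsilon_kc_k\hat x(\omega_k). \tag{8}$$

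Call $c_k$ a *peak* if $|c_k|>\eta^{-1/2}\|y\|$. By contraction, the terms that are not peaks contribute at most $2\eta^{-1/2}\|y\|\rho_l(Q)\le2\eta^{1/2}\|y\|$ to (8).

The number $M$ of peaks is binomial with mean at most $\eta l\le r$, so $\mathbb E(1+M/r)^2\le5$. Split the peaks into $\lceil M/r\rceil$ groups of size at most $r$. By the definition of $U$, Hölder's inequality, the identity $\mathbb E\|c\|^2=l\|y\|^2$ and (7), the peaks contribute at most

$$\frac2l\,\mathbb E\Big[\sqrt{1+M/r}\;\|c\|\,U\Big]\le2\cdot5^{1/4}\,\eta^{3/100}\|y\|.$$

The left side of (8) is therefore at most $5\eta^{3/100}\|y\|$.

Finally, take $y=\Pi_Q\zeta_l$, with $\zeta_l$ independent of both batches. Since $\langle x,\zeta_l\rangle\le\langle x,y\rangle$ for $x\in Q$,

$$\mathbb E\rho_l(Q'')\le5\eta^{3/100}\rho_l(Q)\le5\eta^{1.03}.$$

Markov's inequality completes the proof. □

*Proof of Proposition 1.* We may assume $C\ne\{0\}$. By enlarging $K$, we may also assume $\eta\le2^{-2500}$. Run Procedure 1 from $(Q,l,\eta)$. It stops at a deterministic index $j_*$, and by Remark 1 it uses at most $6l$ indices, so $Q^+\subset Q_{j_*}$.

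We have $\eta_{j+1}^{-1/50}\ge2\eta_j^{-1/50}$ and $l_{j+1}\ge l_j/2$. Hence $\delta\le\eta_j^{-1/50}l_j$ for every $j\le j_*$. The monotonicity of $l\rho_l$ gives $\rho_{l_{j+1}}\le2\rho_{l_j}$. Applying Lemma 5 in each round, we find

$$\Pr\big(\rho_l(Q)\le\eta\ \text{ and }\ \rho_{l_*}(Q_{j_*})>\eta_*\big)\le K\sum_j\eta_j^{1/100}\le K\eta^{1/100},$$

where $l_*=l_{j_*}$ and $\eta_*=\eta_{j_*}$.

Suppose that $\rho_{l_*}(Q_{j_*})\le\eta_*$ and that $Q_{j_*}$ contains a unit vector $x$. Since $l_*<\eta_*^{-1/5}$,

$$\tfrac12\|\hat x\|_{L^1}\le\rho_1(Q_{j_*})\le l_*\rho_{l_*}(Q_{j_*})\le\eta_*^{4/5}.$$

Hölder's inequality then gives $\|\hat x\|_{L^4}^4\ge\|\hat x\|_{L^1}^{-2}\ge\frac14\eta_*^{-8/5}$.

On the other hand, Lemma 1(a) with $S=C\cap\mathbb B$ and $z=\pm\phi_\omega$ shows that

$$\mathbb E\sup_{x\in PC\cap\mathbb B}\|\hat x\|_{L^4}^4\le K\delta^2\le K\eta_*^{-11/25}.$$

By Markov's inequality, such a unit vector exists with probability at most $K\eta_*\le K\eta$. □

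*Proof of Theorem 1.* Since $A$ contains the constant row, $\mathcal D\cap\ker A=C\cap\ker A$ for $C=\mathcal D\cap\mathbf 1^\perp$. Also $\delta=\delta(C)\le\delta(\mathcal D)$. We may assume $C\ne\{0\}$ and, by enlarging $K$, that $\delta\le m/12$. Then $m\ge6$, and $l=\lfloor m/6\rfloor$ satisfies $l\ge m/12\ge\delta$.

Draw an infinite sequence of independent uniform indices, and let $\Omega$ consist of its first $m$ distinct nonzero values. This set has the law required by Assumption 2, and $\{0\}\cup\Omega$ contains the first $m$ draws. Hence $P(C\cap\ker A)$ lies in the cone obtained by cutting $PC$ by the first $6l$ draws.

By Lemma 1, $\mathbb E|\zeta_l|_\psi\le K/\sqrt l$, and therefore

$$\mathbb E\rho_l(PC)=\mathbb Eh_{C\cap\mathbb B}(P^T\zeta_l)\le K\sqrt{\delta/m}.$$

Set $\eta=(\delta/m)^{1/4}$, so that $\Pr(\rho_l(PC)>\eta)\le K\eta$. Proposition 1 with $Q=PC$ now gives

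$$\Pr\big(C\cap\ker A\ne\{0\}\big)\le K\eta+K\eta^{1/100}\le K(\delta/m)^{1/400}.\qquad\square$$
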